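\documentclass{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{arg\,min}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{algo}{Algorithm}[section]
\newtheorem{assumption}{Assumption}

\title{Alternating proximal-gradient steps with momentum are optimal for nonconvex-concave problems with (H\"older) smooth maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a regularized minimax problem whose coupling function is $\rho$-weakly convex and $L$-Lipschitz in $x$, and concave in $y$ with a gradient that is $\nu$-H\"older in $y$ with constant $H$. Let $D$ be the diameter of the dual domain and $\Delta$ the initial gap. We show that, for small $\epsilon$, the oracle complexity of finding an $\epsilon$-stationary point of the max function is
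\[
\Theta\bigg(\frac{\rho\Delta L^2}{\epsilon^4}\max\bigg\{1,\Big(\frac{\rho HD^{1+\nu}}{L^{1+\nu}\epsilon^{1-\nu}}\Big)^{\frac{2}{1+3\nu}}\bigg\}\bigg),
\]
with absolute constants, for every $\nu\in(0,1]$. The optimal exponent of $1/\epsilon$ is therefore $(6+10\nu)/(1+3\nu)$. For $\nu=1$, where Bo\c{t} and B\"ohm proved $\cO(\epsilon^{-6})$, the complexity is $\Theta(\rho\Delta L(L+D\sqrt{\rho H})\epsilon^{-4})$. The upper bound is attained by a single loop alternating method and extends to stochastic gradients. The lower bound holds for randomized algorithms.
\end{abstract}

\section{Introduction}

This paper determines how many gradient evaluations are needed for the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\max_{y\in\R^n}\ \big\{\Psi(x,y):=f(x)+\Phi(x,y)-h(y)\big\},
\end{equation}
where $f$ and $h$ are convex regularizers and $\Phi$ is weakly convex and Lipschitz in $x$, and concave and (H\"older) smooth in $y$. We do not ask $\Phi$ to be differentiable in $x$, and we assume no bound on how fast $\nabla_y\Phi$ varies with $x$.

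Bo\c{t} and B\"ohm \cite[Theorems 3.1 and 3.2]{BB} studied this class when $\nabla_y\Phi(x,\cdot)$ is Lipschitz. They proved that alternating gradient descent ascent (GDA) needs $\cO(\epsilon^{-6})$ exact or $\cO(\epsilon^{-8})$ stochastic gradients. Taken separately, the tasks of the two players are well understood: the subgradient method is optimal for the first \cite{DD,LP}, and accelerated ascent for the second \cite{Nes}. Nesting the two methods multiplies their costs, while the immediate lower bound is only their sum. This leaves the question:
\begin{center}
\textbf{How do the costs of nonsmooth descent and smooth ascent combine?}
\end{center}
We show that neither the sum nor the product is the right answer.

\paragraph{Optimality} We use the criterion of \cite{BB}. Let
\[
\phi(x):=\max_{y}\{\Phi(x,y)-h(y)\},\qquad \psi:=f+\phi .
\]
A point $x$ is \emph{$\epsilon$-stationary} if $\|\nabla\psi_\lambda(x)\|\le\epsilon$, where $\psi_\lambda$ is the Moreau envelope with $\lambda=1/(2\rho)$. For a random point we ask for this in expectation.

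\paragraph{Contributions} In the notation of the abstract, put
\begin{equation}\label{eq:tau}
\chi:=\frac{\rho HD^{1+\nu}}{L^{1+\nu}\epsilon^{1-\nu}},\qquad \tau:=\big\lceil\chi^{2/(1+3\nu)}\big\rceil .
\end{equation}
Theorem~\ref{thm:upper} shows that alternating GDA, equipped with momentum and a slowly moving anchor, finds an $\epsilon$-stationary point with
\begin{equation}\label{eq:main}
\cO\Big(\frac{\rho\Delta(\tau L^2+\sigma_x^2)}{\epsilon^4}+\frac{\rho^3\Delta D^2\sigma_y^2}{\epsilon^6}\Big)
\end{equation}
gradient evaluations, where $\sigma_x^2$ and $\sigma_y^2$ are the variances of the two gradient estimators. For $\nu=1$ this improves both theorems of \cite{BB}. It also removes their Lipschitz condition on $f$ and their dependence on the initial dual gap.

Theorem~\ref{thm:lower} shows that every randomized algorithm needs $\Omega(\rho\Delta\tau L^2\epsilon^{-4})$ exact oracle calls. The complexity with exact gradients is thus determined in all parameters at once. The factor $\tau$ is what is new in the lower bound, and for $\nu<1$ it grows polynomially in $1/\epsilon$.

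\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\caption{Gradient complexity for couplings that are nonsmooth in $x$, with all parameters other than $\epsilon$ fixed. The third row combines two known methods, see Section~\ref{sec:related}.}
\begin{tabular}{lccc}
\hline
 & exact gradients & stochastic & single loop\\
\hline
\cite{BB}, $\nu=1$ & $\cO(\epsilon^{-6})$ & $\cO(\epsilon^{-8})$ & yes\\
\cite{RLLY} & $\tilde\cO(\epsilon^{-6})$ & $\tilde\cO(\epsilon^{-6})$ & no\\
\cite{JNJ} with \cite{Nes} & $\cO(\epsilon^{-4-4/(1+3\nu)})$ & -- & no\\
Theorem~\ref{thm:upper} & $\cO(\epsilon^{-4-2(1-\nu)/(1+3\nu)})$ & $\cO(\epsilon^{-6})$ & yes\\
\hline
\cite{LP} & $\Omega(\epsilon^{-4})$ & & \\
Theorem~\ref{thm:lower} & $\Omega(\epsilon^{-4-2(1-\nu)/(1+3\nu)})$ & & \\
\hline
\end{tabular}
\end{table}

\paragraph{Roadmap} Section~\ref{sec:prelim} introduces the oracle and the algorithm. Section~\ref{sec:upper} proves the upper bound and Section~\ref{sec:lower} the lower bound. The two proofs are independent.

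\subsection{Related literature}\label{sec:related}

\paragraph{Smooth couplings} If $\nabla\Phi$ is jointly Lipschitz, the deterministic complexity is $\Theta(\epsilon^{-3})$ \cite{TJNO,PZL,WGY}, and a single loop attains it \cite{ZXS}. With stochastic gradients $\cO(\epsilon^{-6})$ calls suffice \cite{ZAG}, which is optimal for zero-respecting methods \cite{WGY}. These upper bounds do not cover our class.

\paragraph{Nonsmooth couplings} The closest work is \cite{BB}, which builds on the analysis of simultaneous GDA in \cite{LJJ}. The double loop method of \cite{RLLY} needs $\tilde\cO(\epsilon^{-6})$ calls when the stochastic subgradients have bounded second moments, so the exponent of the last term in \eqref{eq:main} is not new. One can also take $\cO(\epsilon^{-4})$ subgradient steps at $\cO(\epsilon^2)$-accurate maximizers, as analyzed for smooth couplings in \cite{JNJ}. Computing these maximizers with the fast method of \cite{Nes} gives the third row of the table, which is $\cO(\epsilon^{-5})$ for $\nu=1$. Couplings with composite structure are treated by prox-linear steps in \cite{LZS}.

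\paragraph{Momentum and anchors} The components of our method are known. The anchor is that of smoothed GDA \cite{ZXSL}. The ascent step is the form of Nesterov's acceleration used in \cite{AT,Lan}, and we handle H\"older gradients as in \cite{Nes}. Heavy ball descent and accelerated ascent were combined in \cite{CMZ} for smooth, strongly concave problems. Summing the dual error in blocks comes from \cite{LJJ,BB}.

\paragraph{Lower bounds} Li and Pan \cite{LP} proved the bound $\Omega(\rho\Delta L^2\epsilon^{-4})$ for weakly convex minimization by chaining tilted max-affine blocks; see also \cite{Gap} on large initial gaps. Our max function has a similar architecture, and we claim no novelty for the lower bound when $\tau=1$. Nonconvex chains come from \cite{CDHS}, inserting inner chains into them from \cite{LTZJ}, and the random rotation argument from \cite{WS,CDHS}. The new ingredient is the way in which the dual variable slows down the discovery of the primal coordinates.

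\section{Preliminaries}\label{sec:prelim}

All norms are Euclidean unless indicated, $\partial$ is the Fr\'echet subdifferential, and $\Gamma(x,y):=\Phi(x,y)-h(y)$. From now on the constants in $\cO(\cdot)$ and $\Omega(\cdot)$ are absolute.

\subsection{Weak convexity}

Let $\psi$ be proper, lower semicontinuous (l.s.c.) and $\rho$-weakly convex, that is, $\psi+\frac\rho2\|\cdot\|^2$ is convex. With $\lambda=1/(2\rho)$ we have
\[
\psi_\lambda(z)=\min_x\{\psi(x)+\rho\|x-z\|^2\},
\]
and we write $\hat z=\prox_{\lambda\psi}(z)$ for the minimizer. Clearly $\inf\psi\le\psi_\lambda\le\psi$. The envelope is continuously differentiable \cite[Lemma 2.2]{DD}, with
\begin{equation}\label{eq:moreau}
\nabla\psi_\lambda(z)=2\rho(z-\hat z)\in\partial\psi(\hat z).
\end{equation}
Since $\partial\psi+\rho\,\mathrm{Id}$ is monotone, \eqref{eq:moreau} implies that $z\mapsto\hat z$ is $2$-Lipschitz.

\subsection{The stochastic setting}

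\begin{assumption}\label{ass:oracle}
A query at $(x,y)\in\dom f\times\dom h$ returns random vectors $G_x(x,y)$ and $G_y(x,y)$. Conditionally on the past, the mean of $G_x$ lies in $\partial[\Phi(\cdot,y)](x)$, the mean of $G_y$ is $\nabla_y\Phi(x,y)$, and their variances are at most $\sigma_x^2$ and $\sigma_y^2$.
\end{assumption}

The deterministic setting is the case $\sigma_x=\sigma_y=0$.

\subsection{The algorithm}

Fix step sizes $\eta_x,\eta_y>0$ and an integer $\tau\ge1$. For $t\in[1,\tau]$ define the \emph{ascent step} $(y^+,v^+)=\mathcal A_t(x,y,v)$ by
\[
\gamma=\frac{t\eta_y}{\tau},\qquad
\left\lfloor\begin{array}{l}
w=(1-1/t)\,y+v/t\\
v^+=\prox_{\gamma h}\big(v+\gamma G_y(x,w)\big)\\
y^+=(1-1/t)\,y+v^+/t .
\end{array}\right.
\]

\begin{algo}[anchored alternating GDA with momentum]\label{alg}
Let $x_0\in\dom f$. Starting from any $y=v\in\dom h$, apply $\mathcal A_t(x_0,\cdot,\cdot)$ for $t=1,\frac32,2,\dots,\tau$ and call the result $(y_0,v_0)$. Put $z_0=x_0$, $\bar g_{-1}=0$, $\kappa=\rho\eta_x$, $\omega=\kappa/16$, and iterate
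\[
(\forall k\ge0)\quad
\left\lfloor\begin{array}{l}
\bar g_k=(1-1/\tau)\,\bar g_{k-1}+G_x(x_k,y_k)/\tau\\[2pt]
x_{k+1}=\argmin_x\big\{f(x)+\langle\bar g_k,x\rangle+\rho\|x-z_k\|^2+\frac1{2\eta_x}\|x-x_k\|^2\big\}\\[2pt]
(y_{k+1},v_{k+1})=\mathcal A_\tau(x_{k+1},y_k,v_k)\\[2pt]
z_{k+1}=z_k+\omega(x_{k+1}-z_k).
\end{array}\right.
\]
\end{algo}

The second line evaluates the proximal operator of $\eta_xf/(1+2\kappa)$ at the point $(x_k+2\kappa z_k-\eta_x\bar g_k)/(1+2\kappa)$. Each iteration therefore costs one gradient and one proximal step per player. No minibatches are used.

\section{Nonconvex-concave objective: upper bound}\label{sec:upper}

\subsection{Assumptions}

Let $\rho,L,H,D,\Delta>0$ and $\nu\in(0,1]$.

\begin{assumption}\label{ass:coupling}
For every $y\in\dom h$ the function $\Phi(\cdot,y)$ is $\rho$-weakly convex and $L$-Lipschitz on $\R^d$. For every $x$ the function $\Phi(x,\cdot)$ is concave and differentiable, with
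\[
\|\nabla_y\Phi(x,y)-\nabla_y\Phi(x,y')\|\le H\|y-y'\|^\nu\qquad\forall y,y'\in\R^n .
\]
\end{assumption}

\begin{assumption}\label{ass:reg}
The functions $f$ and $h$ are proper, convex and l.s.c., the diameter of $\dom h$ is at most $D$, and $\psi(x_0)-\inf\psi\le\Delta$.
\end{assumption}

The hypotheses of \cite[Theorem 3.1]{BB} imply these with $\nu=1$.

\subsection{Properties of the max function}

The function $\Gamma(x,\cdot)$ is upper semicontinuous with bounded domain, so it attains its maximum. As a finite supremum of such functions, $\phi$ is $L$-Lipschitz and $\rho$-weakly convex. The next result says that a dual solution of the proximal subproblem stays accurate to second order when the center moves.

\begin{proposition}\label{prop:dual}
There is a Borel map $\hat y:\R^d\to\dom h$ such that for all $x,z,z'\in\R^d$
\[
\Psi(x,\hat y(z))+\rho\|x-z'\|^2\ge\psi_\lambda(z')-2\rho\|z'-z\|^2 .
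\]
\end{proposition}

\begin{proof}
We begin with the classical proof of existence of a saddle point. Let $\Lambda(x,y)=\Psi(x,y)+\rho\|x-z\|^2$ for $x\in\dom f$, and $q_z(y)=\inf_x\Lambda(x,y)\le\psi_\lambda(z)$. The function $q$ is jointly upper semicontinuous in $(z,y)$ and is finite exactly for $y\in\dom h$. Hence $q_z$ has a maximizer $\hat y$.

Given $y\in\dom h$ and $t\in[0,1)$, let $x^t$ minimize the $\rho$-strongly convex function $\Lambda(\cdot,(1-t)\hat y+ty)$. By concavity in the second argument,
\[
q_z(\hat y)\ge(1-t)\Lambda(x^t,\hat y)+t\Lambda(x^t,y)\ge(1-t)\Big(q_z(\hat y)+\frac\rho2\|x^t-x^0\|^2\Big)+t\Lambda(x^t,y).
\]
As $\Lambda(x^t,y)\ge q_z(y)$, this gives $x^t\to x^0$ for $t\downarrow0$. It also gives $\Lambda(x^t,y)\le q_z(\hat y)$ for $t>0$, and so $\Lambda(x^0,y)\le q_z(\hat y)$ by lower semicontinuity. Maximizing over $y$ shows that $q_z(\hat y)=\psi_\lambda(z)$ and $x^0=\hat z$. The set $\{(z,y):q_z(y)\ge\psi_\lambda(z)\}$ is closed and has nonempty compact sections, so $\hat y$ can be chosen Borel in $z$.

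We now have $\Lambda(x,\hat y)\ge\psi(\hat z)+\rho\|\hat z-z\|^2+\frac\rho2\|x-\hat z\|^2$ and $\psi_\lambda(z')\le\psi(\hat z)+\rho\|\hat z-z'\|^2$. Subtracting and expanding the squares,
\[
\Psi(x,\hat y)+\rho\|x-z'\|^2-\psi_\lambda(z')\ge\frac\rho2\|x-\hat z\|^2-2\rho\langle x-\hat z,z'-z\rangle\ge-2\rho\|z'-z\|^2. \qedhere
\]
\end{proof}

\subsection{Deterministic and stochastic setting}

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{ass:oracle}--\ref{ass:reg} hold and $0<\epsilon\le\min\{L,\sqrt{\rho\Delta}\}$. Take $\tau$ from \eqref{eq:tau}, $\delta=\epsilon^2/(100\rho)$ and, with $\delta/0=\infty$,
\[
\eta_y=\min\Big\{\frac{\rho D^2}{400\,\tau L^2},\frac{\delta}{\sigma_y^2}\Big\},\qquad
\eta_x=\min\Big\{\frac{\delta}{15(\tau L^2+\sigma_x^2)},\frac{\delta\eta_y}{\rho D^2}\Big\},\qquad
K=\Big\lceil\frac{405\Delta}{\eta_x\epsilon^2}\Big\rceil .
\]
Then Algorithm~\ref{alg} satisfies
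\[
\frac1K\sum_{k=0}^{K-1}\E\|\nabla\psi_\lambda(z_k)\|^2\le\epsilon^2 .
\]
In particular a uniformly chosen $z_k$ is $\epsilon$-stationary in expectation. The number of gradient evaluations, including the initialization, is bounded by \eqref{eq:main}.
\end{theorem}

For the rest of this section we use these parameters, and unmarked sums run over $0\le k<K$. With $V:=\eta_x(\tau L^2+\sigma_x^2)$ we have
\begin{equation}\label{eq:params}
15V\le\delta,\qquad \eta_y\sigma_y^2\le\delta,\qquad \frac{\kappa D^2}{\eta_y}\le\delta,\qquad \tau\kappa\le\frac1{100},\qquad K\kappa\ge1 .
\end{equation}
The vector $\bar g_k$ is a combination of past stochastic subgradients, with weights in $[0,1/\tau]$ that sum to at most one. Their conditional means have norm at most $L$ and their errors are uncorrelated. Thus
\begin{equation}\label{eq:gbar}
\E\|\bar g_k\|^2\le2(L^2+\sigma_x^2/\tau)=\frac{2V}{\tau\eta_x}.
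\end{equation}
We abbreviate
\[
s_k=\|x_{k+1}-x_k\|,\qquad r_k=\|x_{k+1}-z_k\|,\qquad e_k=\|x_{k+1}-\hat z_k\|,
\]
\[
A_k=\Psi(x_{k+1},y_k)+\rho r_k^2-\psi_\lambda(z_k).
\]
The descent steps bound $\sum A_k$ from above and the ascent steps bound it from below. Comparing the two bounds will control $\sum e_k^2$.

\begin{lemma}\label{lem:descent}
We have
\[
\E\sum A_k\le\frac\Delta\kappa+3\tau\kappa KV+\E\sum\Big(-\frac\rho4e_k^2+\frac{21\rho}{256}r_k^2+(L+\tau\|\bar g_k\|)s_k\Big).
\]
\end{lemma}

\begin{proof}
The function minimized by $x_{k+1}$ is $(1+2\kappa)/\eta_x$-strongly convex, so
\[
f(x_{k+1})+\langle\bar g_k,x_{k+1}-\hat z_k\rangle+\rho r_k^2+\frac{1+2\kappa}{2\eta_x}e_k^2\le f(\hat z_k)+\rho\|\hat z_k-z_k\|^2+\frac{\|x_k-\hat z_k\|^2}{2\eta_x}.
\]
Let $g_k$ be the conditional mean of $G_x(x_k,y_k)$. Lipschitz continuity, weak convexity and $\Gamma(\hat z_k,y_k)\le\phi(\hat z_k)$ give
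\[
\Gamma(x_{k+1},y_k)\le Ls_k+\phi(\hat z_k)+\langle g_k,x_k-\hat z_k\rangle+\frac\rho2\|x_k-\hat z_k\|^2 .
\]
Adding the two inequalities yields $A_k\le Ls_k+I_k+I'_k$, where
\[
I_k=\frac{(1+\kappa)\|x_k-\hat z_k\|^2-(1+2\kappa)e_k^2}{2\eta_x},\qquad
I'_k=\langle g_k,x_k-\hat z_k\rangle-\langle\bar g_k,x_{k+1}-\hat z_k\rangle .
\]

We have $\|\hat z_{k+1}-\hat z_k\|\le2\omega r_k$. Young's inequality with parameter $\kappa/(2+2\kappa)$ and $\kappa\le1$ therefore give
\[
(1+\kappa)\|x_{k+1}-\hat z_{k+1}\|^2\le\Big(1+\frac{3\kappa}2\Big)e_k^2+\frac{40\omega^2}{\kappa}r_k^2 .
\]
Since $\rho\|x_0-\hat z_0\|^2\le\Delta$, it follows that
\begin{equation}\label{eq:I}
\sum I_k\le\frac\Delta\kappa-\frac{e_{K-1}^2}{2\eta_x}+\sum\Big(-\frac\rho4e_k^2+\frac{20\rho}{256}r_k^2\Big).
\end{equation}

The expectation of $I'_k$ is unchanged if $g_k$ is replaced by $G_x(x_k,y_k)=\tau\bar g_k-(\tau-1)\bar g_{k-1}$. After this replacement $\sum I'_k$ equals
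\[
\tau\sum\langle\bar g_k,x_k-x_{k+1}\rangle+(\tau-1)\Big(\langle\bar g_{K-1},x_K-\hat z_{K-1}\rangle+\sum_{k=0}^{K-2}\langle\bar g_k,\hat z_{k+1}-\hat z_k\rangle\Big).
\]
By Young's inequality this is at most
\[
\frac{e_{K-1}^2}{2\eta_x}+\frac{\tau^2\eta_x}2\|\bar g_{K-1}\|^2+\sum\Big(\tau\|\bar g_k\|s_k+\frac{\rho}{256}r_k^2+\tau^2\kappa\eta_x\|\bar g_k\|^2\Big).
\]
By \eqref{eq:gbar}, the terms quadratic in $\bar g$ have total expectation at most $\tau V+2\tau\kappa KV\le3\tau\kappa KV$. Adding \eqref{eq:I} proves the claim.
\end{proof}

For the opposite bound we first examine a single ascent step.

\begin{lemma}\label{lem:step}
Let $y,v,y'\in\dom h$, $(y^+,v^+)=\mathcal A_t(x,y,v)$ and $\zeta=G_y(x,w)-\nabla_y\Phi(x,w)$. Then
\begin{align*}
\Gamma(x,y')-\Gamma(x,y)\le{}& t\big(\Gamma(x,y^+)-\Gamma(x,y)\big)+\frac{\|y'-v\|^2-\|y'-v^+\|^2}{2\gamma}\\
&+\langle\zeta,v-y'\rangle+\gamma\|\zeta\|^2+\frac{\tau\delta}t .
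\end{align*}
\end{lemma}

\begin{proof}
Let $\ell\ge\Phi(x,\cdot)$ be the linearization of $\Phi(x,\cdot)$ at $w$, and let $a=\|v^+-v\|$. Since $\|y^+-w\|=a/t$, H\"older continuity and the convexity of $h$ give
\[
t\,\Gamma(x,y^+)\ge(t-1)\Gamma(x,y)+\ell(v^+)-h(v^+)-Ht^{-\nu}a^{1+\nu}.
\]
The point $v^+$ maximizes $\ell+\langle\zeta,\cdot\rangle-h-\|\cdot-v\|^2/(2\gamma)$, so
\[
\ell(v^+)-h(v^+)\ge\Gamma(x,y')+\langle\zeta,y'-v^+\rangle+\frac{a^2+\|y'-v^+\|^2-\|y'-v\|^2}{2\gamma}.
\]
Moreover $\langle\zeta,v-v^+\rangle\ge-\gamma\|\zeta\|^2-a^2/(4\gamma)$. It remains to bound
\[
Ht^{-\nu}a^{1+\nu}-\frac{a^2}{4\gamma}\le\frac\tau t\Big(H\tau^{-\nu}a^{1+\nu}-\frac{a^2}{4\eta_y}\Big),
\]
where we used $t\le\tau$. Put $a_0=D\epsilon/(100L\sqrt\tau)$. Then $H\tau^{-\nu}a_0^{1+\nu}\le\delta\chi\tau^{-(1+3\nu)/2}\le\delta$, and hence
\[
H\tau^{-\nu}a^{1+\nu}\le\delta\Big(1+\frac{a^2}{a_0^2}\Big)=\delta+\frac{100\tau L^2}{\rho D^2}a^2\le\delta+\frac{a^2}{4\eta_y}. \qedhere
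\]
\end{proof}

This estimate also controls the initialization.

\begin{lemma}\label{lem:init}
The gap $\Delta_0:=\phi(x_0)-\Gamma(x_0,y_0)$ satisfies $\tau\,\E\Delta_0\le K\delta$.
\end{lemma}

\begin{proof}
Let $y'$ maximize $\Gamma(x_0,\cdot)$, and let $b$ and $b^+$ be the gaps before and after the step with parameter $t$. Multiplying Lemma~\ref{lem:step} by $t$ and using $t\gamma\sigma_y^2\le\tau\delta$, we get
\[
t^2\,\E b^+\le t(t-1)\E b+\frac{\tau}{2\eta_y}\E\big[\|y'-v\|^2-\|y'-v^+\|^2\big]+2\tau\delta .
\]
The factor $t(t-1)$ vanishes at $t=1$ and is at most $(t-\frac12)^2$. Summing over the $2\tau-1$ steps gives $\tau\E\Delta_0\le D^2/(2\eta_y)+4\tau\delta$, which is at most $K\delta$ by \eqref{eq:params}.
\end{proof}

\begin{lemma}\label{lem:ascent}
We have
\[
-\E\sum A_k\le4K\delta+\E\sum\Big(\frac{\rho}{32}r_k^2+2\tau Ls_k\Big).
\]
\end{lemma}

\begin{proof}
Split $\{0,\dots,K-1\}$ into consecutive blocks of length $B=\lceil1/\kappa\rceil$, the last one possibly shorter. There are at most $2K\kappa$ blocks. Let $k'$ be the first index of the block containing $k$. By Proposition~\ref{prop:dual},
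\[
-A_k\le2\rho\|z_k-z_{k'}\|^2+\Gamma(x_{k+1},\hat y(z_{k'}))-\Gamma(x_{k+1},y_k).
\]
The Cauchy--Schwarz inequality and $\omega B\le1/8$ give
\[
2\rho\sum\|z_k-z_{k'}\|^2\le2\rho\omega^2B^2\sum r_k^2\le\frac\rho{32}\sum r_k^2 .
\]

To the remaining difference we apply Lemma~\ref{lem:step} with $t=\tau$ and $y'=\hat y(z_{k'})$. This point is determined before the block starts, so the inner products with the noise have mean zero. The last two terms of that lemma contribute at most $2K\delta$ in expectation. The squared distances telescope within each block and contribute at most $2K\kappa D^2/(2\eta_y)\le K\delta$. The function values telescope over the whole run:
\[
\sum\big(\Gamma(x_{k+1},y_{k+1})-\Gamma(x_{k+1},y_k)\big)\le\Gamma(x_K,y_K)-\Gamma(x_0,y_0)+L\sum s_k\le\Delta_0+2L\sum s_k .
\]
Multiplying this by $\tau$ and using Lemma~\ref{lem:init} completes the proof.
\end{proof}

Both bounds involve the step lengths $s_k$. These can be estimated without any Lipschitz condition on $f$.

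\begin{lemma}\label{lem:move}
We have
\[
\tau\,\E\sum(3L+\|\bar g_k\|)s_k\le\tau\Delta+\frac{29}2KV+6\tau\kappa\rho\,\E\sum r_k^2 .
\]
\end{lemma}

\begin{proof}
The vector $(x_k-x_{k+1})/\eta_x-\bar g_k-2\rho(x_{k+1}-z_k)$ lies in $\partial f(x_{k+1})$, and $\phi$ is $L$-Lipschitz. Hence
\[
s_k^2/\eta_x\le\psi(x_k)-\psi(x_{k+1})+(L+\|\bar g_k\|+2\rho r_k)s_k .
\]
By Young's inequality,
\[
s_k^2/\eta_x\le2\big(\psi(x_k)-\psi(x_{k+1})\big)+3\eta_x\big(L^2+\|\bar g_k\|^2+4\rho^2r_k^2\big).
\]
With \eqref{eq:gbar} we obtain $\E\sum s_k^2/\eta_x\le2\Delta+9KV/\tau+12\kappa\rho\,\E\sum r_k^2$. Also $\eta_x\E(3L+\|\bar g_k\|)^2\le(3+\sqrt2)^2V/\tau\le20V/\tau$. The claim follows from $2(3L+\|\bar g_k\|)s_k\le\eta_x(3L+\|\bar g_k\|)^2+s_k^2/\eta_x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Add Lemmas~\ref{lem:descent} and~\ref{lem:ascent}, then apply Lemma~\ref{lem:move} and \eqref{eq:params}. Since $29/256+6\tau\kappa\le1/5$ and $29/2+3\tau\kappa\le15$, we get
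\begin{equation}\label{eq:track}
\frac\rho4\,\E\sum e_k^2\le\frac{1.01\Delta}{\kappa}+\frac\rho5\,\E\sum r_k^2+5K\delta .
\end{equation}
On the other hand, $z_{k+1}=(1-\omega)z_k+\omega x_{k+1}$ gives
\[
\psi_\lambda(z_{k+1})\le\psi(\hat z_k)+\rho\|\hat z_k-z_{k+1}\|^2=\psi_\lambda(z_k)+\rho\omega\big(e_k^2-\|\hat z_k-z_k\|^2-(1-\omega)r_k^2\big).
\]
We sum this, insert \eqref{eq:track} and use $1-\omega\ge4/5$ to find
\[
\E\sum\|\hat z_k-z_k\|^2\le\frac{(16+4.04)\Delta}{\rho\kappa}+\frac{20K\delta}\rho .
\]
By \eqref{eq:moreau},
\[
\frac1K\sum\E\|\nabla\psi_\lambda(z_k)\|^2\le\frac{81\Delta}{\eta_xK}+80\rho\delta\le\epsilon^2 .
\]
The method uses $2K+2\tau-1=\cO(K)$ gradients. Finally,
\[
\frac1{\eta_x}=\cO\Big(\frac{\tau L^2+\sigma_x^2}{\delta}+\frac{\rho D^2\sigma_y^2}{\delta^2}\Big),
\]
which gives \eqref{eq:main}.
\end{proof}

\subsection{Comparison with the earlier analysis}

The gain over \cite{BB} has two sources. There the dual iterates are compared with a best response to the first iterate of a block, and the error of this comparison is linear in the distance travelled by $x_k$. The error in Proposition~\ref{prop:dual} is quadratic in the displacement of the anchor.

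The second source is momentum. For $\nu=1$ it permits a dual step of order $\tau/H$, but it multiplies the cost of primal movement by $\tau$ in Lemma~\ref{lem:ascent}. Balancing $\rho HD^2/\tau$ against $\tau L^2$ produces the mixed term $LD\sqrt{\rho H}$. The next section shows that no method avoids this term.

\section{Nonconvex-concave objective: lower bound}\label{sec:lower}

We consider arbitrary randomized algorithms that know $f$, $h$ and all parameters. They query points $(x,y)\in\dom f\times\dom h$ adaptively and output a point of $\dom f$. A query returns $\Phi(x,y)$, $\nabla_y\Phi(x,y)$ and the whole set $\partial[\Phi(\cdot,y)](x)$. Algorithm~\ref{alg} with exact gradients is of this type.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c\in(0,1)$ with the following property. Let $\rho,L,H,D,\Delta>0$, $\nu\in(0,1]$ and
\[
0<\epsilon\le c\min\big\{\sqrt{\rho\Delta},\,L^2/\sqrt{\rho\Delta}\big\}.
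\]
Then there are a dimension $d=n$ and indicator functions $f,h$ of Euclidean balls centered at $x_0=0$ such that the following holds. For every algorithm making fewer than
\[
c\,\frac{\rho\Delta\tau L^2}{\epsilon^4}
\]
queries, there is a coupling function satisfying Assumptions~\ref{ass:coupling} and~\ref{ass:reg} on which the output $x$ has $\|\nabla\psi_\lambda(x)\|>2\epsilon$ with probability at least $3/4$.
\end{theorem}

Such an output is not $\epsilon$-stationary in expectation. The condition on $\epsilon$ implies $\epsilon\le\min\{L,\sqrt{\rho\Delta}\}$, so Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove the formula in the abstract. Auxiliary symbols of Section~\ref{sec:upper} are reused below with new meanings.

\subsection{The hard instance}

Fix integers $N\ge J\ge1$ and $m\ge1$, and put $T=Nm$ and $P=J^2T$. The instance has $J^2$ stages with $T$ coordinates each. Within a stage, the max function essentially averages the $m$ largest of $T$ affine pieces. Averaging lowers its Lipschitz constant from $\sqrt T$ to $\sqrt N$, but one of its subgradients may then involve $m$ new coordinates. We prevent this by letting each dual coordinate act as a capacity for the averaging weight placed on or beyond the corresponding piece. A query of the coupling function then reveals only one new coordinate in each variable.

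\paragraph{Stages and gates} Stages are indexed by $k=(g,l)\in\{1,\dots,J\}^2$, and we call $g$ the \emph{group} of the stage. The coordinates of $x,y\in\R^P$ are indexed by $j=(k,i)$ with $1\le i\le T$. We order them lexicographically and identify them with $1,\dots,P$.

The last coordinate $a_k:=x_{k,T}$ of a stage is its \emph{gate}. It is \emph{slow}, with width $b_k=J$, if $l=J$. Otherwise it has width $b_k=1$. A gate is \emph{closed} if $a_k\le1$, \emph{open} if $a_k\ge1+b_k$, and \emph{moving} otherwise. The slow gates serve to keep the Lipschitz constant small when there are many stages.

Let $S(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Then $0\le S'\le3/2$ and $S'$ is $6$-Lipschitz. Define
\[
\pi_k=S\Big(\frac{a_k-1}{b_k}\Big),\qquad w_k=\int_0^{a_k}\big(S(2t-1)-S(t-1-b_k)\big)\,dt .
\]
Both vanish for $a_k\le1/2$. We have $0\le w_k\le2b_k$ and $0\le w_k'\le1$, with $w_k'=1$ at a moving gate. Next put
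\[
\bar E_g=\pi_{g,J}+\sum_{g'<g}(1-\pi_{g',J}),\qquad
E_{g,l}=\bar E_g+\pi_{g,l}+\sum_{l'<l}(1-\pi_{g,l'}).
\]
These functions are nonnegative and satisfy
\begin{equation}\label{eq:exclusive}
\bar E_g+\bar E_{g'}\ge1\quad(g\ne g'),\qquad E_k+E_{k'}\ge1\quad(k\ne k').
\end{equation}
Finally let $c_k=2-6E_k$, $p_k=2S(c_k+1)$ and
\[
W=190\sum_gw_{g,J}+19\sum_g\big(1-S(2\bar E_g)\big)\sum_{l<J}w_{g,l}.
\]
Note that $p_k=0$ when $E_k\ge1/2$. So if $c_k>0$, then $p_k=2$ and, by \eqref{eq:exclusive}, $p_{k'}=0$ for all $k'\ne k$.

\paragraph{The coupling function} For $j=(k,i)$ let $(s_j,\bar q_j)=(\sqrt T,1/m)$ if $i<T$, and $(s_j,\bar q_j)=(1,1)$ if $i=T$. Put
\[
r_j(x)=c_k(x)-s_jx_j-\frac i{2T},\qquad X=\{x:s_jx_j\ge-2\ \ \forall j\},\qquad\alpha=\frac1{4T^2},
\]
\[
Z=\big\{(q,u)\in\R^P\times\R^{J^2}:\ 0\le q_j\le\bar q_j\ \ \forall j,\quad 0\le u_k\le1-\|q\|_1\ \ \forall k\big\}.
\]
The \emph{excess} $e=e(q,u,y)\in\R^P$ has the entries
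\[
e_{k,i}=\sum_{i'\ge i}q_{k,i'}-u_k-y_{k,i}-\alpha .
\]
Write $e_+$ for its positive part. For $m=1$ let $\Pi\equiv0$. For $m\ge2$ let
\[
\Pi(e)=\begin{cases}2m\|e_+\|^2&\text{if }\|e_+\|\le1/(2m),\\ 2\|e_+\|-1/(2m)&\text{otherwise.}\end{cases}
\]
This is a Moreau envelope of $2\|e_+\|$. It is convex, $2$-Lipschitz and nondecreasing in each entry, and its gradient is $4m$-Lipschitz. The unscaled coupling function is
\begin{equation}\label{eq:F}
F(x,y)=\max_{(q,u)\in Z}\big\{\langle q,r(x)\rangle-\langle u,p(x)\rangle-\Pi(e(q,u,y))\big\}+\dist(x,X)-W(x).
\end{equation}

\subsection{Properties of the instance}

\begin{lemma}[regularity]\label{lem:regular}
There is an absolute constant $C\ge1$ such that:
\begin{enumerate}
\item[(i)] $F(\cdot,y)$ is $C$-weakly convex and $C\sqrt N$-Lipschitz for every $y$.
\item[(ii)] $F(x,\cdot)$ is concave and differentiable, and its gradient is $\nu$-H\"older with constant $4m^\nu$. For $m=1$ the function $F(x,\cdot)$ is constant.
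\item[(iii)] The function $\phi_0(x):=\max_{\|y\|\le\sqrt T}F(x,y)$ satisfies $\phi_0(0)-\inf\phi_0\le CJ^2$ and
\[
\phi_0(x)=\max_{q:(q,0)\in Z}\langle q,r(x)\rangle+\dist(x,X)-W(x).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We claim that $c_k$, $\langle u,p\rangle$ and $W$ have gradients that are $\cO(\sqrt J)$ in norm and $\cO(1)$-Lipschitz. This is clear for $E_k$, $c_k$ and the first sum in $W$, which are separable functions of at most $2J$ gates.

A nonnegative function with $\cO(1)$-Lipschitz gradient satisfies $\|\nabla E_k\|^2=\cO(E_k)$. As $p_k$ vanishes where $E_k\ge1/2$, the chain rule shows that $\nabla p_k$ is $\cO(1)$ in norm and $\cO(1)$-Lipschitz.

Consider next a term of the second sum in $W$. The factor $1-S(2\bar E_g)$ lies in $[0,1]$. It depends only on slow gates, so its gradient is $\cO(J^{-1/2})$ in norm and $\cO(1/J)$-Lipschitz. The other factor is at most $2J$, and its gradient is at most $\sqrt J$ in norm and $\cO(1)$-Lipschitz. The product rule gives the claimed bounds for this term.

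By \eqref{eq:exclusive}, at each point at most one term of this sum, and at most one $p_k$, has a nonzero value or gradient. So at most two terms contribute to a difference of gradients, and the claim follows.

For $(q,u)\in Z$ we have $\|q\|_1\le1$ and $\sum_jq_j^2s_j^2\le N\|q\|_1\le N$. Every function under the maximum in \eqref{eq:F} is therefore $\cO(\sqrt N)$-Lipschitz and $\cO(1)$-weakly convex in $x$. Since $\dist(\cdot,X)$ is convex and $1$-Lipschitz, (i) follows.

(ii) The expression under the maximum is jointly concave in $(q,u,y)$, so $F(x,\cdot)$ is concave. It is $2$-Lipschitz, and $F(x,\cdot)+2m\|\cdot\|^2$ is a maximum of convex functions. Hence $F(x,\cdot)$ is differentiable with $4m$-Lipschitz gradient. Its gradients at $y$ and $y'$ differ by at most $4\min\{1,m\|y-y'\|\}\le4m^\nu\|y-y'\|^\nu$.

(iii) The formula is an upper bound because $p,\Pi\ge0$ and $(q,u)\in Z$ implies $(q,0)\in Z$. It is attained with $u=0$ and $y_{k,i}=\sum_{i'\ge i}q_{k,i'}$, for which $\|y\|^2\le T$. Finally $\phi_0(0)\le2$, $\phi_0\ge-W$ and $W=\cO(J^2)$.
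\end{proof}

The next lemma is the main step. Write $x_{\le t}$ for $x$ with all coordinates after the $t$-th set to zero.

\begin{lemma}[one coordinate per query]\label{lem:chain}
Let $1\le t\le P$. On the open set where $|x_j|,|y_j|<\alpha$ for all $j\ge t$, we have $F(x,y)=F(x_{\le t},y_{\le t})$.
\end{lemma}

\begin{proof}
Let $k$ be the stage of $t$. Among the maximizers in \eqref{eq:F}, choose one that minimizes $\sum_jj\,q_j$. We claim that $q_j=0$ for all $j>t$.

Decreasing an entry of $q$ preserves feasibility and does not increase $\Pi$. So $q_j>0$ implies $r_j>0$. For $j\ge t$ we have $s_j|x_j|<1/(4T)$. All gates from stage $k$ on are closed, so every later stage $k'$ has $E_{k'}\ge1$. Its coordinates thus have $r_j<0$ and $q_j=0$. For $j>t$ in stage $k$, the offsets $i/(2T)$ give
\[
r_j\le r_t\le c_k\le2 .
\]

Suppose the claim fails, and let $j>t$ be the last index with $q_j>0$. It lies in stage $k$, and $c_k\ge r_j>0$. Hence $p_k=2$ and all other $p_{k'}$ vanish. The entries of $e$ after $j$ are negative for every $u\ge0$. In each of the following cases we find, for small $\theta>0$, a feasible change that lowers $\sum_{j'}j'q_{j'}$ without lowering the objective. This is a contradiction.

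\emph{Case 1: $q_t<\bar q_t$.} Move weight $\theta$ from $j$ to $t$. The linear term does not decrease and no entry of $e$ increases. This case always applies when $m=1$, because then $q_t\le1-q_j<\bar q_t$.

\emph{Case 2: $u_k>0$.} Decrease both $q_j$ and $u_k$ by $\theta$. Then $e_+$ is unchanged and the objective changes by $(2-r_j)\theta\ge0$.

\emph{Case 3: $q_t=\bar q_t$ and $u_k=0$.} Here $m\ge2$ and $e_t>1/m+q_j-2\alpha\ge1/(2m)+q_j$. Decrease $q_j$ by $\theta\le q_j$ and increase every $u_{k'}$, $k'\ne k$, by $\theta$. This is feasible, and the two linear terms lose at most $2\theta$. The new excess $e'$ satisfies $e'_+=(e-\theta\mathbf 1)_+$ and $\|e'_+\|>1/(2m)$. Entrywise we have
\[
e_+\ge e'_+ +\theta\,e'_+/\|e'_+\|,
\]
so $\|e_+\|\ge\|e'_+\|+\theta$. Thus $\Pi$ decreases by at least $2\theta$.

This proves the claim. Throughout the open set, the maximum may therefore be restricted to $q$ supported on $\{1,\dots,t\}$. For such $q$ all $e_j$ with $j>t$ are negative, so $\Pi$ does not depend on these $y_j$. The functions $r_1,\dots,r_t$, $p$ and $W$ involve later coordinates of $x$ only through $\pi_{k'}$ and $w_{k'}$, which vanish for $|a_{k'}|<\alpha$. These coordinates do not affect $\dist(x,X)$ either.
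\end{proof}

It remains to show that nothing is stationary while the last gate is closed.

\begin{lemma}[descent directions]\label{lem:direction}
If $x_P\le1$ and $\xi\in\partial\phi_0(x)$, then there is $v\in\R^P$ with
\[
\|v\|\le2,\qquad\langle\xi,v\rangle\le-1,\qquad\langle x,v\rangle\le4J .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:regular}(iii) and the rules for subdifferentials of sums and finite maxima,
\[
\xi=\sum_jq_j\nabla r_j(x)+\zeta-\nabla W(x),
\]
where $q$ is a maximizer and $\zeta\in\partial\dist(\cdot,X)(x)$. All entries of $\zeta$ are nonpositive. The partial derivatives of each $c_k$ are at most $18$ in absolute value, so $\xi_j\le18-\partial_jW$ at every gate $j$. At a closed gate we have $\pi'=0$ and $w'\ge0$. Hence
\begin{equation}\label{eq:quiet}
\xi_j\le-s_jq_j+\zeta_j\qquad\text{if $j$ is a closed gate or not a gate.}
\end{equation}

Suppose first that a slow gate $j$ is moving. By \eqref{eq:exclusive},
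\[
\partial_jW\ge190-19\cdot3\cdot\frac3{2J}\cdot2J=19 .
\]
So $\xi_j\le-1$. As $x_j\le J+1$, the $j$-th unit vector is a valid choice of $v$.

Otherwise let $g$ be the first group whose slow gate is closed. It exists because $x_P\le1$, and $\bar E_g=0$. If another gate $j$ of this group is moving, then $\partial_jW=19$, and the $j$-th unit vector works again.

If $x\notin X$, then $\zeta$ is a unit vector supported on negative coordinates of $x$. By \eqref{eq:quiet} we can take $v=-\zeta$.

In the remaining case $x\in X$ and no gate of group $g$ is moving. Let $k$ be the first stage of this group with a closed gate. Then $E_k=0$ and $c_k=2$, while \eqref{eq:exclusive} gives $c_{k'}\le-4$ for $k'\ne k$. Since $x\in X$, we have $r_j<0$ outside stage $k$, so $q$ is supported in stage $k$. As $r_{k,T}\ge1/2$ and $\bar q_{k,T}=1$, optimality forces $\|q\|_1=1$.

Put $v_j=1/s_j$ on the support of $q$ and $v_j=0$ elsewhere. Then $\|v\|^2\le2$, and \eqref{eq:quiet} gives $\langle\xi,v\rangle\le-1$. On the support we have $r_j\ge0$ and hence $s_jx_j\le2$. Therefore $\langle x,v\rangle\le2\|v\|^2\le4$.
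\end{proof}

\subsection{Scaling and rotation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
With $C$ from Lemma~\ref{lem:regular} and $c\le1/(8C)$, choose
\[
J=\Big\lfloor\frac{\sqrt{\rho\Delta}}{8C\epsilon}\Big\rfloor,\qquad
N=\Big\lfloor\Big(\frac{L}{8C\epsilon}\Big)^2\Big\rfloor,\qquad
m=\max\Big\{1,\Big\lfloor\Big(\frac\chi{64}\Big)^{\frac2{1+3\nu}}\Big\rfloor\Big\}.
\]
The condition on $\epsilon$ gives $1\le J\le N$. Also $m=\Omega(\tau)$, so $P=J^2Nm=\Omega(\rho\Delta\tau L^2\epsilon^{-4})$. After decreasing $c$, it suffices to treat algorithms with exactly $P-1$ queries.

\emph{Scaling.} For $U,U'\in\R^{d\times P}$ with orthonormal columns, let
\[
\Phi(x,y)=8\epsilon\beta_x\,F\Big(\frac{U^\top x}{\beta_x},\frac{U'^\top y}{\beta_y}\Big),\qquad
\beta_x=\frac{8C\epsilon}\rho,\qquad\beta_y=\frac D{2\sqrt T}.
\]
Let $f$ and $h$ be the indicators of the balls of radii $R\beta_x$ and $D/2$, where $R=9J(C\sqrt N+1)$. Then $\phi(x)=8\epsilon\beta_x\phi_0(U^\top x/\beta_x)$.

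By Lemma~\ref{lem:regular}, the weak convexity constant is at most $8C\epsilon/\beta_x=\rho$, the Lipschitz constant at most $8C\epsilon\sqrt N\le L$, and the initial gap at most $8C\epsilon\beta_xJ^2\le\Delta$. For $m=1$ the coupling does not depend on $y$. For $m\ge2$ its H\"older constant is at most
\[
\frac{32\epsilon\beta_xm^\nu}{\beta_y^{1+\nu}}\le\frac{256C\epsilon^2}\rho\Big(\frac L{4C\epsilon D}\Big)^{1+\nu}m^{\frac{1+3\nu}2}\le\frac{64H}\chi\,m^{\frac{1+3\nu}2}\le H .
\]
So Assumptions~\ref{ass:coupling} and~\ref{ass:reg} hold.

\emph{Nonstationarity.} Let $\|\tilde x\|\le R$ and $(U^\top\tilde x)_P\le1$. Every element of $\partial\psi(\beta_x\tilde x)$ has the form $8\epsilon(U\xi+\mu\tilde x)$, where $\xi\in\partial\phi_0(U^\top\tilde x)$, $\mu\ge0$, and $\mu=0$ unless $\|\tilde x\|=R$. Suppose that $\|U\xi+\mu\tilde x\|\le1/4$. Then $\mu R\le C\sqrt N+1$, and with $v$ from Lemma~\ref{lem:direction} we get
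\[
-\frac12\le\langle U\xi+\mu\tilde x,Uv\rangle\le-1+4J\mu\le-\frac59,
\]
which is impossible. Hence all subgradients of $\psi$ at $\beta_x\tilde x$ have norm greater than $2\epsilon$.

If $\|\nabla\psi_\lambda(x)\|\le2\epsilon$, then by \eqref{eq:moreau} the point $\hat x$ has a subgradient of norm at most $2\epsilon$, and $\|x-\hat x\|\le\epsilon/\rho\le\beta_x/8$. Since $\alpha+1/8\le1$, we conclude that
\begin{equation}\label{eq:fail}
|(U^\top x)_P|<\alpha\beta_x\quad\Longrightarrow\quad\|\nabla\psi_\lambda(x)\|>2\epsilon .
\end{equation}

\emph{Rotation.} Draw $U$ and $U'$ independently and uniformly. Regard the output, paired with $y=0$, as a $P$-th query. Let $\Phi_t$ be defined like $\Phi$, with both arguments of $F$ truncated after coordinate $t$. Consider the auxiliary run in which the $t$-th query $(x^t,y^t)$ is answered using $\Phi_t$.

In this run $(x^t,y^t)$ depends only on the random seed and on the first $t-1$ columns of $U$ and $U'$. Given these, each later column is uniform on the unit sphere of a subspace of dimension greater than $d-P$. By Chebyshev's inequality and a union bound, the event
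\[
|(U^\top x^t)_j|<\alpha\beta_x\quad\text{and}\quad|(U'^\top y^t)_j|<\alpha\beta_y\qquad\text{for all }1\le t\le j\le P
\]
fails with probability at most $P^2(R^2+T)/(\alpha^2(d-P))$. Choose $d$ so that this is at most $1/4$.

On this event, Lemma~\ref{lem:chain} shows that $\Phi=\Phi_t$ in a neighborhood of $(x^t,y^t)$ for every $t$. By induction the true run coincides with the auxiliary one, and \eqref{eq:fail} applies to its output. The algorithm thus fails with probability at least $3/4$ on average over $(U,U')$, and hence for some fixed pair.
\end{proof}

\section{Conclusion}

With exact gradients, the complexity of \eqref{eq:problem} is $\Theta(\rho\Delta\tau L^2\epsilon^{-4})$, both in the setting of \cite{BB} and for every H\"older exponent $\nu\in(0,1)$. It is attained by alternating proximal-gradient steps with momentum and an anchor. The guarantee concerns this modified method, whose step sizes use the problem constants, and not plain alternating GDA. The lower bound concerns feasible queries in high dimension. It matches the noise-free term of \eqref{eq:main}; we have not proved lower bounds for the two noise terms.

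\end{document}
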